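# Mean estimation with missing data: Short proofs of the statistical and computational limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Gaussian mean estimation under realizable contamination, where each observation may go missing with a probability that depends on its value and is at most $\epsilon$. Verchand, Pensia, Haque and Kuditipudi determined the minimax error as a function of the sample size, dimension, confidence level and $\epsilon$. We give a short proof of their theorem at full strength, with explicit constants. It uses one estimator, one family of hard instances and no division into parameter regimes. We also give short proofs of the two computational results that complete their statistical–computational gap for this problem, and we sharpen both.

## 1 Introduction

When the chance of losing an observation depends on its value, the surviving data are biased. The realizable contamination model of Ma, Verchand, Berrett, Wang and Samworth [MVBWS24] limits this bias. A draw $X\sim P$ is revealed with probability $1-\epsilon$. Otherwise it passes through an arbitrary mechanism, which either reveals it or replaces it by the symbol $\star$.

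If the mechanism reveals $x$ with probability $\pi(x)$, then $x$ is revealed overall with probability $w(x)=1-\epsilon+\epsilon\pi(x)$. The model $\mathcal R(P,\epsilon)$ therefore consists exactly of the laws of

$$
Z=\begin{cases}X&\text{with probability } w(X),\\ \star&\text{otherwise,}\end{cases}
\qquad X\sim P,\quad w:\mathbf R^d\to[1-\epsilon,1]\text{ measurable}. \tag{1}
$$

We take $P=\mathsf N(\theta,\sigma^2I_d)$ with $\sigma$ known, and observe $n$ independent copies of $Z$. The minimax quantile $\mathcal M_n(\delta)$ is the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\widehat\theta-\theta\|\le r)\ge1-\delta$ for every $\theta$ and $w$. Throughout, we write

$$
\lambda=\log\frac1{1-\epsilon},\qquad D=d+\log\frac1\delta,\qquad L=\log\Bigl(1+\frac{\epsilon^2}{1-\epsilon}\cdot\frac nD\Bigr).
$$

The lead theorem of Verchand, Pensia, Haque and Kuditipudi [VPHK26, Theorem 3.1] states that $\mathcal M_n(\delta)\asymp\sigma\lambda/\sqrt L$ whenever $\delta\le1/2$ and $n\gtrsim D/(1-\epsilon)$.

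### 1.1 Contributions

**The minimax rate.** Our main contribution is a new proof of this theorem (Theorem 3.1, proved in Appendices A and B). The original proof occupies about ten pages. The two compare as follows.

| | [VPHK26] | This paper |
|---|---|---|
| Estimator | Two minimum Kolmogorov distance estimators, lifted through a net | Minimize the largest halfspace count over a net |
| Upper bound | DKW inequality and expansions of the Gaussian quantile function in four regimes | One binomial tail bound and one pair of thresholds |
| Hard instance | Piecewise density with a normalizing constant and side conditions | One clipped exponential, valid for all parameters |
| Divergence bound | Truncated Gaussian moment estimates | One line |
| Lower bound | Three separate bounds, recombined in four regimes | One use of data processing |

**The computational limits.** Theorems 4.1 and 4.2 recover and strengthen the guarantees of [VPHK26, Theorems 4.5 and 4.7]. For target error $\rho$, both give an exponent of $d$ of order $\lambda^2/\rho^2$. Neither is used in the proof of Theorem 3.1.

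### 1.2 Further related work

**Other proofs of the rate.** The first bounds appear in [MVBWS24], under a stronger condition on the sample size. Diakonikolas, Kane and Pittas [DKP26] give concise proofs of weaker guarantees, and their lower bound is univariate. Ma, Verchand, Gao and Samworth [MVGS26, Theorem 1] obtain the univariate rate with constants that depend on $\delta$. We know of no proof of the full statement other than that of [VPHK26].

**Ideas used in Theorem 3.1.** Our estimator is a Tukey median [Tuk75] whose halfspaces are moved away from the center. It is closest to the shifted empirical quantiles of [LG24, MVGS26].

Clipped likelihood ratios go back to Huber [Hub65]. Hard instances that imitate another Gaussian on a central region appear in [MVBWS24, VPHK26, DKP26]. In fact, [DKP26] consider essentially our instance and set it aside because its total mass is not the prescribed one. Placing the instance in a hidden direction follows [DKS17, DGKPX26, VPHK26]. Handling dimension and confidence in a single inequality follows Birgé [Bir05].

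To our knowledge, the new steps are the single choice of thresholds and the divergence calculation, in which the total mass never has to be computed.

**Ideas used in Section 4.** Both [VPHK26] and [DKP26] use high-degree polynomials to detect tails. Matching moments by duality is an established technique; see, e.g., [DKPZ21]. The passage from matched moments to statistical query hardness is due to [FGRVX17, DKS17], and we reproduce it. We have not seen the convex objective of Section 4.1 elsewhere.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The variable $G$ is standard normal, with density $\phi$ and survival function $\bar\Phi$. We let $\gamma=\mathsf N(0,I_d)$, and $\mathbb E_\theta$ denotes expectation over $X\sim\mathsf N(\theta,I_d)$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. By rescaling, we take $\sigma=1$ except where $\sigma$ is displayed.

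## 2 Background

### 2.1 Tail bounds

For $0\le a\le b$,

$$
\bar\Phi(b)\le e^{-(b^2-a^2)/2}\,\bar\Phi(a)
\qquad\text{and}\qquad
\bar\Phi(a)\ge\phi(a+1)\ge e^{-a^2}/7. \tag{2}
$$

The first bound follows by integrating $\phi(b+y)\le e^{-(b^2-a^2)/2}\phi(a+y)$ over $y\ge0$. At $a=0$ it gives $\mathbb P(|G|>b)\le e^{-b^2/2}$.

If $B$ is binomial with mean $\mu>0$ and $x>0$, then [Oka58]

$$
\mathbb P\bigl(\sqrt B\ge\sqrt\mu+x\bigr)\le e^{-x^2}
\qquad\text{and}\qquad
\mathbb P\bigl(\sqrt B\le\sqrt\mu-x\bigr)\le e^{-x^2}. \tag{3}
$$

To see this, apply Markov's inequality to $s^B$ with $s=1\pm x/\sqrt\mu$, using $\mathbb Es^B\le e^{\mu(s-1)}$ and $\log s\ge1-1/s$. The case $s\le0$ is immediate.

### 2.2 Two Gaussian inequalities

Let $f>0$ have a Lipschitz logarithm, and let $s=\int f\,d\gamma$. The Gaussian log-Sobolev inequality [Gro75] states that

$$
\int f\log(f/s)\,d\gamma\le\frac12\int f\,\|\nabla\log f\|^2\,d\gamma. \tag{4}
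$$

We use it only for brevity: Remark B.2 replaces it by an elementary calculation.

For Section 4 we also need hypercontractivity [Jan97, Chapter 5]. A polynomial $p$ of degree at most $j$ in independent Gaussian variables satisfies

$$
\|p\|_r\le(r-1)^{j/2}\|p\|_2\qquad\text{for all } r\ge2. \tag{5}
$$

## 3 Information-theoretic limits of mean estimation

### 3.1 Warm-up: Where the information lies

Missingness changes a density by a factor of at most $e^\lambda$. Moving the mean by $\rho$ changes the density at distance $t$ from the mean by a factor of roughly $e^{\rho t}$. The move is therefore visible only beyond $t\approx\lambda/\rho$. Our estimator counts the observations beyond this distance, and our hard instance cancels the move exactly up to it.

### 3.2 Main result

**Theorem 3.1.** *Let $\sigma>0$, $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and $n\ge256D/(1-\epsilon)$. Then*

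$$
\frac1{12}\cdot\frac{\sigma\lambda}{\sqrt L}\;\le\;\mathcal M_n(\delta)\;\le\;110\cdot\frac{\sigma\lambda}{\sqrt L}.
$$

*The lower bound holds for every $n\ge1$.*

We prove the upper bound in Appendix A and the lower bound in Appendix B.

At $\epsilon=0$, the ratio $\lambda/\sqrt L$ is read as its limit $\sqrt{D/n}$, and the same proofs apply.

The model in [VPHK26] also allows a baseline observation probability $q$. Then $w$ ranges over $[q'(1-\epsilon'),q']$, where $q'=q(1-\epsilon)+\epsilon$ and $\epsilon'=\epsilon/q'$. The factor $q'$ multiplies the binomial means in Appendix A and the divergence in Appendix B. The theorem therefore holds with $(n,\epsilon)$ replaced by $(q'n,\epsilon')$.

## 4 Computationally-efficient mean estimation

### 4.1 A convex estimator

We use the stronger sampling model of [VPHK26, Section 4.2]. Draw $X_1,\dots,X_n$ independently from $\mathsf N(\theta_\star,I_d)$, and protect each index independently with probability $1-\epsilon$. An adversary sees everything and deletes any set of unprotected points. Deleting each of them with probability $(1-w(X_i))/\epsilon$ recovers (1).

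Let $J$ index the surviving points, let $\bar x$ be their mean, and put $\widehat{\mathbb E}f=\frac1n\sum_{i\in J}f(X_i)$. For an integer $k\ge1$, let $K=72k$ and define

$$
F_p(\theta)=\frac12\|\theta-\bar x\|^2+\log\frac{\mathbb E_\theta\,p^2}{\widehat{\mathbb E}\,p^2},
\qquad
\Psi(\theta)=\max_{p\ne0,\ \deg p\le K}F_p(\theta).
$$

The maximum is over polynomials on $\mathbf R^d$, so evaluating $\Psi$ is a generalized eigenvalue problem.

**Algorithm.** If $k<\lambda$, or if the quadratic form $\widehat{\mathbb E}p^2$ is singular, return $\bar x$. Otherwise, minimize $\Psi$ to additive accuracy $\lambda$ over the ball of radius $\sqrt K/2$ about $\bar x$.

**Theorem 4.1.** *There is a universal constant $C$ such that, for $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and*

$$
n\ge\frac{(Ckd\log(2/\delta))^{Ck}}{(1-\epsilon)\epsilon^2},
$$

*the output satisfies $\|\widehat\theta-\theta_\star\|\le5\lambda/\sqrt k$ with probability at least $1-\delta$. The algorithm needs $O(1+k^2/\lambda^2)$ eigenvector computations on matrices of order at most $(d+1)^K$, so it runs in time polynomial in $n$.*

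We give the proof in Appendix C. At a sample size of the same form, the sum-of-squares algorithm of [VPHK26, Theorem 4.5] has error $8(\sqrt{\Gamma/k}+\Gamma/k)$, where

$$
\Gamma=\frac{5\epsilon-2\epsilon^2+\epsilon^3}{(1-\epsilon)^2}\ge\lambda^2.
$$

Theorem 4.1 thus attains that guarantee with a different algorithm, and it improves $\sqrt\epsilon$ to $\epsilon$ as $\epsilon\to0$. The algorithm of [DKP26] also reaches error $O(\lambda/\sqrt k)$, but its running time has an extra factor $\exp(e^{\widetilde O(k)}/\epsilon^2)$.

### 4.2 SQ lower bound

A statistical query (SQ) algorithm with tolerance $\kappa$ adaptively chooses functions $f:\mathbf R^d\to[-1,1]$. For each, it receives an arbitrary value within $\kappa$ of $\mathbb E[f(Z)\mid Z\neq\star]$.

**Theorem 4.2.** *There is a universal constant $C$ such that the following holds. Let $\epsilon\in(0,1)$, $0<\rho\le\epsilon/C$ and $d\ge(\lambda/\rho)^4\log^2(2d)$. Put $m=\lfloor\lambda^2/(2048\rho^2)\rfloor$. Any SQ algorithm with tolerance $d^{-m/16}$ that distinguishes $\theta=0$ from $\|\theta\|\ge\rho$ in model (1), with success probability $2/3$, makes at least $e^{\sqrt d/8}/12$ queries.*

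We give the proof in Appendix D. Since $\epsilon\le\lambda\le2\epsilon$ for $\epsilon\le1/2$, this implies [VPHK26, Theorem 4.7]. It also removes the logarithmic loss in the exponent present there and in [DKP26].

## 5 Discussion

Theorems 3.1, 4.1 and 4.2 together give the statistical–computational gap for mean estimation. We have not treated the covariance and regression results of [VPHK26].

In the March 2026 version, those two results are incompatible as stated. Suppose $\widehat\Sigma$ estimates the covariance $\Sigma$ of the regression pair $(X,Y)$ with relative operator norm error $\eta\le1/2$. Put

$$
\widehat\theta=\widehat\Sigma_{XX}^{-1}\widehat\Sigma_{XY},\qquad \Delta=\theta-\widehat\theta,\qquad u=(\Delta,0),\qquad u'=(-\widehat\theta,1).
$$

Then $u^\top\widehat\Sigma u'=0$, so

$$
\|\Delta\|^2=u^\top(\Sigma-\widehat\Sigma)u'\le\eta\|\Delta\|\sqrt{\sigma^2+\|\Delta\|^2},
$$

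and hence $\|\Delta\|\le2\eta\sigma$. For fixed $\epsilon$ and $\delta$, their Theorem 3.2 thus yields regression error $O(\sigma/\log(n/d))$. This is below the lower bound $\sigma/\sqrt{\log(n/d)}$ in their Theorem 5.1. The discrepancy appears to come from a factor $1/2$ dropped from the log-likelihood ratio in their Section C.2.3.

## A Proof of Theorem 3.1: Upper bound

**The estimator.** Let $N=(1-\epsilon)n/D\ge256$ and $\eta=\max\{\epsilon/2,\,8/\sqrt N\}\le1/2$. Define thresholds $a<b$ by

$$
\bar\Phi(a)=\frac8{N\eta^2}=\min\Bigl\{\frac{32}{\epsilon^2N},\frac18\Bigr\},
\qquad b=\sqrt{a^2+2\lambda+6\eta}.
$$

Since $\bar\Phi(1)>1/8$, we have $a\ge1$.

Let $V$ be a $1/2$-net of the unit sphere with $|V|\le5^d$, so that $\max_{v\in V}\langle v,y\rangle\ge\|y\|/2$ for all $y$. Set

$$
T_v(\theta,t)=\#\{i:Z_i\ne\star,\ \langle v,Z_i-\theta\rangle>t\},
\qquad
\widehat\theta\in\arg\min_\theta\max_{v\in V}T_v(\theta,b).
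$$

The objective is integer valued and its sublevel sets are closed polyhedra. We take the minimizer of least norm.

**Separating the counts.** Let $\theta_\star$ be the true mean. By (1), $T_v(\theta_\star,a)$ is binomial with mean at least

$$
\mu:=(1-\epsilon)n\bar\Phi(a)=8D/\eta^2.
$$

By (1) and (2), $T_v(\theta_\star,b)$ is binomial with mean at most

$$
n\bar\Phi(b)\le e^{-3\eta}\mu\le(1-\eta)^2\mu=\bigl(\sqrt\mu-2\sqrt{2D}\bigr)^2.
$$

Apply (3) with $x=\sqrt{2D}$. Outside an event of probability at most $2\cdot5^de^{-2D}\le2\delta^2\le\delta$,

$$
\sqrt{T_v(\theta_\star,b)}<\sqrt\mu-\sqrt{2D}<\sqrt{T_v(\theta_\star,a)}\qquad\text{for all }v\in V. \tag{6}
$$

Suppose that (6) holds and that $\|\theta-\theta_\star\|\ge2(b-a)$. Some $v\in V$ has $\langle v,\theta_\star-\theta\rangle\ge b-a$, and for this $v$ we have $T_v(\theta,b)\ge T_v(\theta_\star,a)$. By (6), the objective is strictly larger at $\theta$ than at $\theta_\star$. Therefore

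$$
\|\widehat\theta-\theta_\star\|\le2(b-a)=\frac{4\lambda+12\eta}{a+b}\le\frac{10\lambda}b+\frac{48}{\sqrt N}, \tag{7}
$$

where we used $\eta\le\lambda/2+8/\sqrt N$ and $a+b\ge2$.

**Identifying the rate.** Put $\tau=\epsilon e^\lambda=e^\lambda-1$, so that $L=\log(1+\tau^2N)$. By (2) and the definition of $a$, we have $\epsilon^2N\le224e^{a^2}$. Hence

$$
L\le\log225+a^2+2\lambda\le7b^2.
$$

By Bernoulli's inequality, we also have

$$
L\le N\log(1+\tau^2)\le N\min\{\tau^2,2\lambda\}\le3\lambda^2N.
$$

The last step uses $\tau\le(e-1)\lambda$ for $\lambda\le1$. Thus (7) is at most $(10\sqrt7+48\sqrt3)\lambda/\sqrt L\le110\lambda/\sqrt L$. ∎

## B Proof of Theorem 3.1: Lower bound

### B.1 Lower bound construction

**Lemma B.1.** *For every $\rho>0$, there is a law $H\in\mathcal R(\gamma,\epsilon)$ with the following property. For each $\theta$ with $\|\theta\|=\rho$, some $Q_\theta\in\mathcal R(\mathsf N(\theta,I_d),\epsilon)$ satisfies*

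$$
\mathrm{KL}(Q_\theta,H)\le\frac{\rho^2}2\,e^{-\lambda^2/(8\rho^2)}.
$$

*Proof.* Let $t(x)=\langle\theta,x-\theta\rangle$, and let $\bar t(x)$ be $t(x)$ clipped to $[-\lambda/2,\lambda/2]$. Define $Q_\theta$ by (1) with

$$
w=e^{-\lambda/2-\bar t}\in[1-\epsilon,1].
$$

Under $\mathsf N(\theta,I_d)$, the variable $t(X)$ is distributed as $\rho G$. The observation probability $s=\mathbb E_\theta w\in[1-\epsilon,1]$ therefore depends on $\theta$ only through $\rho$. Define $H$ by (1) with $P=\gamma$ and constant observation probability $s$.

The laws $Q_\theta$ and $H$ give the same mass to $\star$. On $\mathbf R^d$, their densities with respect to $\gamma$ are $f$ and $s$, where

$$
f=w\,e^{t+\rho^2/2}=e^{(\rho^2-\lambda)/2}\,e^{t-\bar t}.
$$

Almost everywhere, $\nabla\log f=\theta\,\mathbf 1\{|t|>\lambda/2\}$. By (4), the bound $w\le1$ and (2),

$$
\mathrm{KL}(Q_\theta,H)=\int f\log\frac fs\,d\gamma\le\frac{\rho^2}2\,\mathbb E_\theta\bigl[w\,\mathbf 1\{|t|>\lambda/2\}\bigr]\le\frac{\rho^2}2\,e^{-\lambda^2/(8\rho^2)}.\qquad∎
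$$

### B.2 From the construction to the lower bound

Take $\rho=\lambda/(6\sqrt L)$. Since $\lambda^2\le4\sinh^2(\lambda/2)=\epsilon^2/(1-\epsilon)$, we have $n\lambda^2\le D(e^L-1)\le DLe^L$. For every $\theta$ of norm $\rho$, Lemma B.1 then gives

$$
\mathrm{KL}(Q_\theta^{\otimes n},H^{\otimes n})\le\frac{n\lambda^2}{72L}\,e^{-9L/2}\le\frac D{72}\,e^{-7L/2}. \tag{8}
$$

Suppose that $\mathcal M_n(\delta)<\rho/2$. Then some estimator $\widehat\theta$ has error below $\rho/2$ with probability at least $1-\delta$ under every law in the model. Let $E_\theta=\{\|\widehat\theta-\theta\|<\rho/2\}$. When $\|\theta\|=\rho$, this event implies both

$$
\|\widehat\theta\|>\rho/2
\qquad\text{and}\qquad
2\langle\widehat\theta,\theta\rangle>\|\widehat\theta\|^2+\tfrac34\rho^2\ge\sqrt3\,\rho\,\|\widehat\theta\|.
$$

Draw the data from $H^{\otimes n}$ and, independently, draw $\theta$ uniformly from $\{\pm\rho/\sqrt d\}^d$. The first condition has probability at most $\delta$, because $H$ belongs to the model with mean zero. Given any $\widehat\theta\ne0$, the second has probability at most $e^{-3d/8}$ by Hoeffding's inequality. Hence some $\theta$ of norm $\rho$ satisfies

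$$
H^{\otimes n}(E_\theta)\le p:=\delta e^{-3d/8}<0.35,
\qquad\text{while}\qquad
Q_\theta^{\otimes n}(E_\theta)\ge\tfrac12.
$$

By data processing,

$$
\mathrm{KL}(Q_\theta^{\otimes n},H^{\otimes n})\ge\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(p)\bigr)=\frac12\log\frac1{4p(1-p)}\ge\frac1{24}\log\frac1p\ge\frac D{64}.
$$

Here we used that $4p^{11/12}(1-p)$ increases on $(0,0.35]$ and is below $1$ at $0.35$. This contradicts (8), so $\mathcal M_n(\delta)\ge\rho/2=\lambda/(12\sqrt L)$. ∎

**Remark B.2 (Avoiding the log-Sobolev inequality).** In Lemma B.1, write $f=ce^u$ with $u=t-\bar t$. Then $s\log(c/s)\le c-s=\int f(e^{-u}-1)\,d\gamma$. Since $u(X)$ is symmetric under $\mathbb E_\theta$,

$$
\mathrm{KL}(Q_\theta,H)\le\mathbb E_\theta[w(u+e^{-u}-1)]\le\mathbb E_\theta[\cosh u-1]=2\int_0^\infty(\cosh\rho y-1)\,\phi\Bigl(y+\frac\lambda{2\rho}\Bigr)dy.
$$

This is at most $(e^{\rho^2/2}-1)e^{-\lambda^2/(8\rho^2)}$, which loses a factor of at most $e^{\rho^2/2}$ against the lemma. Under the sample size condition of Theorem 3.1, we have $L\ge\log(1+\tau^2)\ge\min\{\lambda,\lambda^2\}/2$, so $\rho^2/2\le1/36+L$. The divergence in (8) is then at most $e^{1/36}D/72<D/64$, and the contradiction stands.

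## C Proof of Theorem 4.1

**Lemma C.1.** *With probability at least $1-\delta$, we have $\|\bar x-\theta_\star\|^2\le14+4\lambda$ and*

$$
e^{-2\lambda}\,\mathbb E_{\theta_\star}p^2\le\widehat{\mathbb E}p^2\le e^{\lambda}\,\mathbb E_{\theta_\star}p^2\qquad\text{whenever }\deg p\le K. \tag{9}
$$

*Proof.* We use four events, each with failure probability at most $\delta/4$. First, by (3), the protected set $J_0$ has size at least $(1-\epsilon/2)(1-\epsilon)n$.

Next, let $p_1,\dots,p_M$ be an orthonormal basis, under $\mathbb E_{\theta_\star}$, of the polynomials of degree at most $K$. Here $M\le(d+1)^K$. For a fixed set of $s$ indices, let $\Xi$ be the empirical Gram matrix of this basis minus the identity. Each entry of $\Xi$ is a polynomial of degree at most $2K$ in the data. By (5), its $L^2$ norm is at most $\|p_j\|_4\|p_l\|_4/\sqrt s\le3^K/\sqrt s$.

Apply (5) with $r=\log(4M^2/\delta)$, followed by Markov's inequality and a union bound. With probability at least $1-\delta/4$,

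$$
\|\Xi\|_{\rm op}\le eM(3r)^K/\sqrt s.
$$

For $s\ge(1-\epsilon)n/2$ and $C$ large, this is at most $\epsilon/2$. We use this bound for $[n]$ and for $J_0$, which is independent of the data. Since $J_0\subseteq J\subseteq[n]$, the ratio $\widehat{\mathbb E}p^2/\mathbb E_{\theta_\star}p^2$ lies between $(1-\epsilon/2)^2(1-\epsilon)$ and $1+\epsilon/2$. This proves (9).

Finally, let $\bar x_S$ be the mean over a fixed set $S$ of size $s$. Then $s\|\bar x_S-\theta_\star\|^2\sim\chi^2_d$, and $\mathbb Ee^{\chi^2_d/4}=2^{d/2}$ gives $\mathbb P(\chi^2_d>2d+4x)\le e^{-x}$. There are at most $(en/s)^s$ sets of size $s$. Taking $x=s\log(2en/s)+\log(4/\delta)$ and summing over all sets shows that, with probability at least $1-\delta/4$, every nonempty $S$ satisfies

$$
\|\bar x_S-\theta_\star\|^2\le\frac{2d+4\log(4/\delta)}{|S|}+4\log\frac{2en}{|S|}.
$$

For $S=J$ we have $|J|\ge(1-\epsilon)n/2\ge d+\log(4/\delta)$. The right side is then at most $4+4\log(4e)+4\lambda\le14+4\lambda$. ∎

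We work on the event of the lemma. If $k<\lambda$, then $\|\bar x-\theta_\star\|^2\le18\lambda\le18\lambda^2/k$, as required. Assume now that $k\ge\lambda$. Then $\|\bar x-\theta_\star\|^2\le18k=K/4$, so $\theta_\star$ lies in the ball.

**Convexity.** A Gaussian change of measure and Jensen's inequality give, for all $\theta$ and $\Delta$,

$$
F_p(\theta+\Delta)-F_p(\theta)=\log\frac{\mathbb E_\theta[p^2e^{\langle\Delta,X-\bar x\rangle}]}{\mathbb E_\theta p^2}\ge\langle\Delta,g_p(\theta)\rangle,
\qquad
g_p(\theta):=\frac{\mathbb E_\theta[p^2(X-\bar x)]}{\mathbb E_\theta p^2}. \tag{10}
$$

Thus each $F_p$ is convex, and so is $\Psi$.

**Accuracy.** Write $\Delta=\widehat\theta-\theta_\star=\|\Delta\|v$ with $\|v\|=1$, and choose

$$
p(x)=(h_K+h_{K-1})(\langle v,x-\theta_\star\rangle).
$$

The recurrence $yh_j(y)=\sqrt{j+1}\,h_{j+1}(y)+\sqrt j\,h_{j-1}(y)$ gives $\mathbb E_{\theta_\star}[p^2\langle v,X-\theta_\star\rangle]=2\sqrt K$, while $\mathbb E_{\theta_\star}p^2=2$. Hence

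$$
\langle v,g_p(\theta_\star)\rangle\ge\sqrt K-\|\theta_\star-\bar x\|\ge\sqrt K/2.
$$

By (9), we have $F_p(\theta_\star)\ge\Psi(\theta_\star)-3\lambda$. Combining these facts with (10) gives

$$
\Psi(\theta_\star)+\lambda\ge\Psi(\widehat\theta)\ge F_p(\widehat\theta)\ge\Psi(\theta_\star)-3\lambda+\|\Delta\|\sqrt K/2.
$$

Therefore $\|\Delta\|\le8\lambda/\sqrt K\le\lambda/\sqrt k$.

**Running time.** If $p$ attains the maximum defining $\Psi(\theta)$, then $g_p(\theta)$ is a subgradient by (10). It is computed from one generalized eigenvector and explicit Gaussian moments.

For a unit vector $v$, the identity $h_j'=\sqrt j\,h_{j-1}$ gives $\mathbb E_\theta(\partial_vp)^2\le K\,\mathbb E_\theta p^2$. Gaussian integration by parts then yields

$$
\mathbb E_\theta[p^2\langle v,X-\theta\rangle]=2\,\mathbb E_\theta[p\,\partial_vp]\le2\sqrt K\,\mathbb E_\theta p^2.
$$

So $\|g_p\|\le5\sqrt K/2$ on the ball. On a ball of radius $R$, with subgradients of norm at most $\Lambda$, projected subgradient descent reaches accuracy $R\Lambda/\sqrt t$ in $t$ steps [Bub15, Theorem 3.2]. Hence $O(k^2/\lambda^2)$ steps suffice. This is polynomial in $n$ because $\lambda^{-2}\le\epsilon^{-2}\le n$. ∎

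## D Proof of Theorem 4.2

Since $\epsilon\le\min\{1,\lambda\}$, the hypothesis gives $\rho\le1/C$ and $\lambda/\rho\ge C\max\{1,\lambda\}$. We take $C$ large throughout.

**Lemma D.1.** *Let $X\sim\mathsf N(\rho,1)$. There is a function $u:\mathbf R\to[e^{-\lambda/2},e^{\lambda/2}]$ such that $\mathbb E[u(X)p(X)]=\mathbb Ep(G)$ for every polynomial $p$ of degree at most $m$.*

*Proof.* All norms refer to $X=\rho+G$. The likelihood ratio $\ell(x)=\phi(x)/\phi(x-\rho)$ satisfies $\mathbb E[\ell p]=\mathbb Ep(G)$ and $\ell(X)=e^{-\rho G-\rho^2/2}$. In particular, $\|\ell-1\|_4\le C_1\rho$ for a universal constant $C_1$.

Let $\bar\ell$ be $\ell$ clipped to $[e^{-\lambda/4},e^{\lambda/4}]$. Clipping occurs only if $|G|>\lambda/(8\rho)$. By Hölder's inequality and (2),

$$
\|\ell-\bar\ell\|_2\le C_1\rho\,e^{-\lambda^2/(512\rho^2)}.
$$

Also, $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ and (5) give $\|p\|_2\le3^m\|p\|_1$. By Cauchy–Schwarz, the functional $p\mapsto\mathbb E[(\ell-\bar\ell)p]$ on polynomials of degree at most $m$ therefore has norm, with respect to $L^1$, at most

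$$
3^m\|\ell-\bar\ell\|_2\le C_1\rho\,e^{-\lambda^2/(1024\rho^2)}\le\tfrac\lambda4e^{-\lambda/2}\le e^{-\lambda/4}-e^{-\lambda/2}.
$$

By the Hahn–Banach theorem and $(L^1)^*=L^\infty$, this functional equals $p\mapsto\mathbb E[gp]$ for some $g$ with $|g|\le e^{-\lambda/4}-e^{-\lambda/2}$. Take $u=\bar\ell+g$. ∎

**The alternatives.** For a unit vector $v$, apply (1) to $\mathsf N(\rho v,I_d)$ with $w(x)=e^{-\lambda/2}u(\langle v,x\rangle)$. Since $\mathbb Eu(X)=1$, the law of $Z$ given $Z\ne\star$ has density $\alpha(\langle v,x\rangle)$ with respect to $\gamma$, where $\alpha=u/\ell$.

By Lemma D.1, $\alpha-1=\sum_{j>m}\alpha_jh_j$. With $\kappa=d^{-m/16}$,

$$
\sum_{j>m}\alpha_j^2\le\mathbb E\alpha(G)^2\le e^{\lambda+\rho^2}\le\tfrac12\,2^{m/8}\le\frac1{2\kappa^2}.
$$

The functions $A_v(x)=\alpha(\langle v,x\rangle)-1$ therefore satisfy

$$
\Bigl|\int A_vA_{v'}\,d\gamma\Bigr|=\Bigl|\sum_{j>m}\alpha_j^2\langle v,v'\rangle^j\Bigr|\le\frac{|\langle v,v'\rangle|^m}{2\kappa^2}. \tag{11}
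$$

Choose a set $U$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have this property with positive probability, by Hoeffding's inequality and a union bound.

**Each query excludes few alternatives.** Given a query $f$, let $S=\{v\in U:\int fA_v\,d\gamma>\kappa\}$. Cauchy–Schwarz and (11) give

$$
\kappa^2|S|^2\le\int\Bigl(\sum_{v\in S}A_v\Bigr)^2d\gamma\le\frac{|S|}{2\kappa^2}+\frac{\kappa^2|S|^2}2.
$$

So $|S|\le\kappa^{-4}=d^{m/4}\le e^{\sqrt d/8}$, by the assumption on $d$. The same holds for $-f$. Thus $\int f\,d\gamma$ is a valid answer for all but a fraction $4e^{-\sqrt d/8}$ of the vectors $v\in U$.

Run the algorithm with these answers. They are exact for $\theta=0$ and $w\equiv1$, so it declares $\theta=0$ with probability at least $2/3$. Suppose it makes fewer than $e^{\sqrt d/8}/12$ queries. Then, for uniform $v\in U$, all of these answers are valid for alternative $v$ with probability greater than $2/3$. Against the oracle that gives them whenever they are valid, the algorithm errs with probability greater than $1/3$ for some $v$. ∎
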